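\documentclass{amsart}
\usepackage{amssymb}
\def\R{{\bf R}} \def\C{{\bf C}} \def\Z{{\bf Z}} \def\E{{\bf E}}
\def\d{{\rm d}} \def\gb{{\tilde g}} \def\K{{\mathcal K}}
\def\Ex{{\mathbb E}}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title[Stein's phenomenon for maps]{The critical dimension of Stein's
phenomenon in the Bayesian estimation of maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\gamma$ be a map of the euclidean space $\E^s$ into another
euclidean space. The point $\gamma(\theta)$ is to be estimated, under
quadratic loss, from a gaussian observation $X$ with mean $\theta$. The
second-order expansion of the risk suggests that a Bayes estimator is
admissible precisely when a sub-laplacian attached to $\gamma$ is
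recurrent, as in the theorems of Stein and Brown for the identity map.
We show that this fails in both directions, at every noise level, and we
find the true answer for three classes of maps. For a generic smooth map
there is no Stein phenomenon in any dimension: every tempered prior has
an admissible Bayes estimator. For coordinatewise periodic perturbations
of the identity, the critical dimension of the estimator $X$ is given by
a rate of decay of Fourier coefficients, and it takes every value
$3,4,\ldots,\infty$. For the map $(\sin\theta_1,\ldots,\sin\theta_s)$,
and for the sum of its components, the Bayes estimator of the flat prior
is admissible if and only if $s\le4$.
\end{abstract}

\maketitle

\section{Introduction}

One often wants to estimate the image of an unknown state under a map,
rather than the state itself. If the state space is not compact, the
natural priors are improper, and the first question about a Bayes
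estimator is whether it is admissible. This paper studies that question
exactly, at a fixed level of noise.

For the identity map the answer is classical. Stein \cite{Stein} proved
that the usual estimator of a gaussian mean is admissible only in
dimensions one and two. Brown showed that this threshold persists for
very general location problems \cite{Brown66}, and he explained it by
the recurrence of a diffusion \cite{Brown71}. Eaton \cite{Eaton} proved
that a recurrence condition is sufficient for the almost admissibility
of Bayes estimators of bounded functions of the state. In other problems
the standard guide is a differential inequality, obtained by expanding
the risk; see \cite{Brown79,Levit,Hartigan}. The threshold is known to
move when the loss carries weights that grow or decay at infinity
\cite{Brown80}, an effect that the differential inequality detects, and
it disappears on finite sample spaces \cite{Gutmann}. Butler and Levit
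\cite{BL} carried out the expansion for maps between compact riemannian
manifolds. They found that it is governed by a sub-laplacian which is
built from the differential of the map.

The setting here is as follows. Let $\E=\R^s$, let $\Lambda$ be a
euclidean space, and let $\gamma:\E\to\Lambda$ be a Borel map with
$|\gamma(\theta)-\gamma(\theta')|\le C(1+|\theta-\theta'|)$. One observes
$$X\sim{\mathcal N}(\theta,\epsilon^2I),\qquad\theta\in\E,$$
and the risk of an estimator $g:\E\to\Lambda$ is
$R_\epsilon(g,\theta)=\Ex_\theta|g(X)-\gamma(\theta)|^2$. An estimator is
{\em admissible} if no other estimator has a risk that is nowhere larger
and somewhere smaller. A {\em tempered prior} of order $D>0$ is a
positive Borel function $\lambda$ such that
$$\lambda(\theta')\le C\lambda(\theta)\quad(|\theta-\theta'|\le1),\qquad
\int_{|\theta|\le R}\lambda\,\d\theta\le CR^D\quad(R\ge1).$$
If $\psi_\epsilon$ is the density of ${\mathcal N}(0,\epsilon^2I)$, the
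{\em Bayes estimator} of $\lambda$ is
\begin{equation}\label{eq:bayes}
\gb(x)=\frac{\int\gamma(\theta)\lambda(\theta)\psi_\epsilon(x-\theta)\,\d\theta}
{\int\lambda(\theta)\psi_\epsilon(x-\theta)\,\d\theta}.
\end{equation}

Take the flat prior $\lambda=1$, and suppose that $\d\gamma$ and
$v:\E\to\Lambda$ are bounded together with all their derivatives.
Taylor's formula gives
\begin{equation}\label{eq:second}
R_\epsilon(\gb+\epsilon^2v,\cdot)-R_\epsilon(\gb,\cdot)
=\epsilon^4\left\{|v|^2+2\dv(\d\gamma'\,v)\right\}+O(\epsilon^6),
\end{equation}
where the prime denotes the transpose. For
$v=2\,\d\gamma(\nabla\log u)$ the bracket equals
$4u^{-1}\dv(\d\gamma'\d\gamma\,\nabla u)$, and the operator in this
expression is, up to sign, the sub-laplacian of \cite{BL}. It is
therefore natural to expect a Brown theorem for maps: $\gb$ should be
admissible exactly when this operator is recurrent. In particular, every
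map close to the identity should show Stein's phenomenon from dimension
three on.

\subsection{Results}
Theorem \ref{thm:usual} treats the maps
$\gamma_f(\theta)=(f(\theta_1),\ldots,f(\theta_s))$, where $f(t)-t$ is
periodic with mean zero. The usual estimator $X$ is then the Bayes
estimator of a periodic prior. The theorem attaches to $f$ a rate
$\tau\in[0,\infty]$ of gaussian decay of Fourier coefficients. For
$s\ge3$, it shows that $X$ is admissible if $s\tau<2$ and inadmissible
if $s\tau>2$. Every critical dimension $3,4,\ldots,\infty$ occurs for
analytic diffeomorphisms that are arbitrarily close to the identity.
Another consequence is that $X$ is admissible {\em in every dimension}
as an estimator of the mean rounded to any fixed number of decimals.

Theorem \ref{thm:five} treats the flat prior and trigonometric maps.
Here a new threshold appears, which does not depend on the coefficients
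or on $\epsilon$. If $f'$ is any non-constant trigonometric polynomial,
the Bayes estimator of $\gamma_f$ is admissible if and only if $s\le4$.
The same is true for the single real parameter $\sum_if(\theta_i)$.

Theorem \ref{thm:generic} needs no periodicity. It shows that if a
tempered prior has an inadmissible Bayes estimator, then the components
of $\gamma$ must satisfy linear relations with polynomial coefficients,
up to super-exponentially small errors. A generic smooth map satisfies no
such relations. Hence, for a generic map, all tempered priors give
admissible estimators, at all noise levels.

Two borderline cases are left open: $s\tau=2$ in Theorem
\ref{thm:usual}, and real-valued maps of four variables that do not
separate in Theorem \ref{thm:five}.

\subsection{Note to Reader}
The following picture may help in reading the proofs. To prove
admissibility one cuts off the prior at a large scale $R$ \cite{Blyth}.
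This moves the Bayes estimator by about $1/R$ on a set of volume $R^s$,
at a cost $R^{s-2}$. That is the source of Stein's threshold.

When $\gamma$ is not affine, one can also put a fine ripple on the
prior. The ripple is almost invisible in the law of $X$, but it beats
against $\gamma$ in the numerator of (\ref{eq:bayes}), and it can push
the estimator back. Its amplitude is limited because the prior must stay
positive. The balance of these two effects sets the critical dimension,
and (\ref{eq:second}) sees neither of them. The ripples are modelled on
the correctors and Bloch waves of periodic homogenization \cite{BLP},
with the difference that the cell problems are ill-posed. All the
results concern exact domination; they do not deny that shrinkage can
lower the risk on a large bounded set.

The paper is organized as follows: section \ref{sec:tools} contains two
technical lemmas; section \ref{sec:bayes} gives criteria for
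admissibility and inadmissibility; sections \ref{sec:usual},
\ref{sec:flat} and \ref{sec:generic} prove the three theorems; section
\ref{sec:apps} gives examples and compares them with (\ref{eq:second}).

A dilation of $\E$ and $\Lambda$ preserves all hypotheses, so the proofs
are written for $\epsilon=1$. We put $\psi=\psi_1$, $Pu=u*\psi$ and
$Z=X-\theta$. The product $z\cdot z'$ on $\C^s$ is bilinear and
$e_z(x)=e^{iz\cdot x}$, so that $Pe_z=e^{-z\cdot z/2}e_z$. The positive
constants $c,C$ may change from line to line.

\section{Symbols and Lattice Paths}\label{sec:tools}

\subsection{Symbols}
For $R\ge1$ let $w_R(x)=\exp(-\sqrt{1+|x|^2/R^2})$. This function
increases with $R$, and
\begin{equation}\label{eq:w}
|\partial^\alpha w_R|\le C_\alpha R^{-|\alpha|}w_R,\qquad
w_R(x+z)\le e^{|z|}w_R(x).
\end{equation}
Fix an integer $M\ge1$. A smooth real function $H$ is {\em $R$-slow} if
$|\partial^\alpha H|\le R^{-|\alpha|}w_R$ for $|\alpha|\le M+1$.

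A {\em symbol} of radius $r$ is a bounded function $\chi(\zeta,x)$, with
values in $\C$ or $\Lambda\otimes\C$, which is Borel in $x\in\E$ and
holomorphic in $\zeta\in\C^s$, $|\zeta|<r$. Its supremum norm is
$\|\chi\|$. Write $\chi=\sum_\alpha\chi_\alpha(x)(i\zeta)^\alpha$.
Cauchy's inequality gives $|\chi_\alpha|\le C_{\alpha,r}\|\chi\|$. Define
$$\chi[H]={\rm Re}\sum_{|\alpha|\le M}\chi_\alpha\,\partial^\alpha H.$$
Let $T$ be an integral operator whose kernel is real and bounded by
$C(1+|x-y|)\psi(x-y)$. It acts on symbols by
$$T^\sharp\chi(\zeta,\cdot)=e_{-\zeta}\,T\big(e_\zeta\,\chi(\zeta,\cdot)\big).$$

\begin{lemma}\label{lem:symbol}
If $H$ is $R$-slow, then $|\chi[H]|\le C\|\chi\|w_R$ and
$$\big|T(\chi[H])-(T^\sharp\chi)[H]\big|\le C\|\chi\|R^{-M-1}w_R,$$
where $C$ depends only on $T$, $M$ and $r$.
\end{lemma}

\begin{proof}
The first bound is clear. Let $p$ be a real polynomial of degree at most
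$M$. Apply $p(-i\partial_\zeta)$ at $\zeta=0$ to the identity
$T(e_\zeta\chi)=e_\zeta T^\sharp\chi$ and take real parts. This gives
$T(\chi[p])=(T^\sharp\chi)[p]$. Now fix $x$ and let $p$ be the Taylor
polynomial of $H$ at $x$, of degree $M$. Then $(T^\sharp\chi)[H-p]$
vanishes at $x$. By Taylor's formula and (\ref{eq:w}),
$$|\chi[H-p](y)|\le C\|\chi\|R^{-M-1}w_R(x)\,e^{2|x-y|}.$$
Integration against the kernel of $T$ proves the lemma.
\end{proof}

\subsection{Lattice paths}
The next lemma is used in section \ref{sec:flat} to bound the depth of a
recursion.

\begin{lemma}\label{lem:path}
Let $U$ be a finite subset of a lattice $\Gamma\subset\E$ and let
$\sigma>0$. There is a constant $C$ with the following property. If
$n_0,\ldots,n_m\in\Gamma$ are distinct, their norms are non-increasing,
and all steps $n_{j+1}-n_j$ lie in $U$, then
$$m\le\sigma\left(|n_0|^2-|n_m|^2\right)+C.$$
\end{lemma}

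\begin{proof}
Use induction on the dimension of the span $V$ of $U$. If $V=0$, then
$m=0$. Otherwise, let $C'\ge1$ be a constant that serves for $\sigma/2$
and for every subset of $U$ that does not span $V$. Fix an integer
$m_0\ge2C'$. Cut the path into blocks of $m_0$ steps and a shorter
remainder. Consider a block with first point $n$, along which the squared
norm drops by $\delta$.

If the steps of the block do not span $V$, then
$m_0\le\sigma\delta/2+C'$, so $m_0\le\sigma\delta$. If they do span $V$,
one of them, $u$, has $|n\cdot u|\ge c|n_V|$, where $n_V$ is the
projection of $n$ onto $V$. This step changes the squared norm by at
least $2c|n_V|-Cm_0$, and the change must be a decrease. So again
$m_0\le\sigma\delta$, unless $|n_V|$ is less than a certain constant.
The points of the path are distinct lattice points in one translate of
$V$, so the number of exceptional blocks is bounded. Summation over the
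blocks completes the proof.
\end{proof}

\section{Bayesian Estimators}\label{sec:bayes}

Let $\lambda$ be tempered. The ratio $\lambda(x+z)/\lambda(x)$ lies
between $e^{-C(1+|z|)}$ and $e^{C(1+|z|)}$. Hence $\gb-\gamma$ is
bounded, and
\begin{equation}\label{eq:kernel}
|\gamma(\theta)-\gb(x)|\le C(1+|x-\theta|).
\end{equation}
For $v:\E\to\Lambda$ and $h:\E\to\R$ define
\begin{align*}
Lv(\theta)&=\int\langle v(x),\gamma(\theta)-\gb(x)\rangle\,\psi(x-\theta)\,\d x,\\
Ah(x)&=\int(\gamma(\theta)-\gb(x))\,h(\theta)\lambda(\theta)\,\psi(x-\theta)\,\d\theta.
\end{align*}
Both operators are extended complex-linearly. By (\ref{eq:bayes}) and
Fubini's theorem,
\begin{equation}\label{eq:dual}
A1=0,\qquad\int h\,(Lv)\,\lambda\,\d\theta=\int\langle v,Ah\rangle\,\d x,
\end{equation}
whenever the double integral converges absolutely. The risk of $\gb$ is
bounded. The risk of $\gb+v$ is finite exactly where $P|v|^2$ is finite,
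and there
\begin{equation}\label{eq:diff}
R_1(\gb+v,\cdot)-R_1(\gb,\cdot)=P|v|^2-2Lv.
\end{equation}
Since $|Lv|\le C(P|v|^2)^{1/2}$, an estimator $\gb+v$ whose risk is
nowhere larger than that of $\gb$ satisfies
\begin{equation}\label{eq:dom}
\tfrac12P|v|^2\le Lv\le C.
\end{equation}
Thus $\gb$ is admissible if (\ref{eq:dom}) forces $v=0$ almost
everywhere.

In the rest of this section $\lambda$ lies between two positive
constants. Lemma \ref{lem:symbol} then applies to $T=A$ and to
$T=\lambda L$. It is used with $M=s$.

\subsection{A criterion for admissibility}
A {\em corrector} of type $(N,\eta)$ is a scalar symbol $\chi$ with
$$\chi(0,\cdot)=1,\qquad\|\chi\|\le N,\qquad\|A^\sharp\chi\|\le\eta.$$
The problem is {\em separable} if
$\gamma(\theta)=\sum_if_i(\theta_i)y_i$ and
$\lambda(\theta)=\prod_i\lambda_i(\theta_i)$, where the $f_i$ are real
functions and $y_i\in\Lambda$.

\begin{proposition}\label{prop:adm}
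The Bayes estimator is admissible in each of the following cases.
\begin{enumerate}
\item $s\le2$.
\item There are correctors of a fixed radius and of types $(N,\eta)$,
along a sequence for which $N\to\infty$ and $N^{s-2}\eta^2\to0$.
\item The problem is separable, and each one-dimensional problem
$(f_i,\lambda_i)$ has correctors of a fixed radius and of types
$(N,\eta)$, along one common sequence for which $N\to\infty$ and
$N^{s-2}\eta^2\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
This is Blyth's method. Let $v$ satisfy (\ref{eq:dom}). Let $h>0$ be
integrable, with $h(x+z)\ge c\,h(x)$ for $|z|\le1$. Then
$h\le CP(h\lambda)$, and (\ref{eq:dual}) gives
\begin{equation}\label{eq:blyth}
\int|v|^2h\le C\int(P|v|^2)\,h\lambda\le2C\int\langle v,Ah\rangle<\infty.
\end{equation}
If in addition $|Ah|\le\delta h$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:blyth2}
\int|v|^2h\le C\delta^2\int h.
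\end{equation}

(1) Since $A1=0$, one has $|Aw_R|\le CR^{-1}w_R$. Letting $R\to\infty$
in (\ref{eq:blyth2}) shows that $v\in L^2$. The functions $Aw_R$ are
bounded in $L^2$ and tend to zero uniformly, hence weakly. Now
(\ref{eq:blyth}) gives $v=0$.

(2) Put $h=\chi[w_R]$. As $\chi(0,\cdot)=1$, one has
$|h-w_R|\le CNR^{-1}w_R$. Take $R$ to be a large fixed multiple of $N$,
so that $\frac12w_R\le h\le2w_R$. The symbol $A^\sharp\chi$ vanishes at
$\zeta=0$, so Lemma \ref{lem:symbol} gives
$$|Ah|\le\delta h,\qquad\delta=C\left(\eta N^{-1}+N^{-s}\right).$$
The right side of (\ref{eq:blyth2}) is at most
$C(N^{s-2}\eta^2+N^{-s})$, which tends to zero. Since
$h\ge\frac12w_1$, it follows that $v=0$.

(3) Construct a function $h_i$ of one variable as in (2) for each $i$,
still with $M=s$, and put $h=\prod_ih_i(\theta_i)$. If $A_i$ is the
operator of the $i$-th problem, then
$$Ah(x)=\sum_iy_i\,A_ih_i(x_i)\prod_{j\ne i}P(h_j\lambda_j)(x_j).$$
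So $|Ah|\le C\delta h$ and $\int h\le CN^s$, and one concludes as before.
\end{proof}

\subsection{A criterion for inadmissibility}

\begin{proposition}\label{prop:inadm}
Let $0\le\kappa<(s-2)/2$. Suppose that for every small $\eta>0$ there
are $\Lambda\otimes\C$-valued symbols $\nu_1,\ldots,\nu_s$, of a fixed
radius, with
$$\|\nu_j\|\le\eta^{-\kappa},\qquad
\|(\lambda L)^\sharp\nu_j-i\zeta_j\|\le\eta.$$
Then some estimator has strictly smaller risk than $\gb$ at every point.
\end{proposition}

\begin{proof}
Choose $0<\sigma<1$ so that $a=2+2\kappa(1+\sigma)<s$. For large $R_0$
put
$$\varrho(x)=\sqrt{R_0^2+|x|^2},\qquad Y(x)=\varrho^{-a}x,\qquad R_l=2^lR_0.$$
Then $\dv Y\ge(s-a)\varrho^{-a}$. Let $\phi$ be a smooth function
supported in $(\frac12,2)$ with $\sum_{l\ge0}\phi(2^{-l}t)=1$ for
$t\ge1$. Put $Y^l=\phi(\varrho/R_l)Y$. Each component $Y^l_j$ is
$CR_l^{1-a}$ times an $R_l$-slow function. Here and below, $C$ does not
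depend on $l$ or $R_0$.

Take the symbols $\nu_j$ for $\eta=R_l^{-1-\sigma}$, so that
$\|\nu_j\|\le R_l^{a/2-1}$, and put $v^l=\sum_j\nu_j[Y^l_j]$. By Lemma
\ref{lem:symbol},
\begin{align*}
|v^l|&\le CR_l^{-a/2}w_{R_l},\\
|\lambda Lv^l-\dv Y^l|&\le CR_l^{1-a}\left(R_l^{-1-\sigma}+R_l^{a/2-s-2}\right)w_{R_l}
\le CR_l^{-a-\sigma}w_{R_l}.
\end{align*}
For each $p>0$ one has $\sum_lR_l^{-p}w_{R_l}\le C_p\varrho^{-p}$.
Therefore $v=\sum_lv^l$ satisfies
$$P|v|^2\le C\varrho^{-a},\qquad
\lambda Lv\ge(s-a-CR_0^{-\sigma})\varrho^{-a}.$$
Fix $R_0$ so that the last coefficient is positive. By (\ref{eq:diff}),
$\gb+tv$ is the required estimator when $t>0$ is small.
\end{proof}

\section{The Usual Estimator}\label{sec:usual}

Let $f:\R\to\R$ be right-continuous, and let $f(t)-t$ be bounded and
periodic, with period $2\pi/\omega$ and mean zero. Take $\Lambda=\E$ and
$\gamma=\gamma_f$. Define a periodic Lipschitz function $\lambda_1$ and
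numbers $c_k$ by
$$\lambda_1(t)=\exp\Big(\epsilon^{-2}\int_0^t(u-f(u))\,\d u\Big),\qquad
\frac1{\lambda_1(t)}=\sum_{k\in\omega\Z}c_ke^{ikt},$$
and put
\begin{equation}\label{eq:tau}
\tau=\liminf_{k\to\infty}\frac{2\log(1/|c_k|)}{\epsilon^2k^2}\in[0,\infty].
\end{equation}
Let $\lambda(\theta)=\prod_i\lambda_1(\theta_i)$, and return to
$\epsilon=1$.

\begin{lemma}\label{lem:usual}
The Bayes estimator of $\lambda$ is $\gb(x)=x$. If $h$ is $C^1$, and
$h$ and $\nabla h$ grow at most exponentially, then
$Ah=P(\lambda\nabla h)$.
\end{lemma}

\begin{proof}
Almost everywhere, $\gamma(\theta)-\theta=-\nabla\log\lambda$. Hence
$$(\gamma(\theta)-x)\lambda(\theta)\psi(x-\theta)
=-\nabla_\theta\big(\lambda(\theta)\psi(x-\theta)\big).$$
Integration of this identity gives the first claim. Multiplication by
$h$ and integration by parts give the second.
\end{proof}

\begin{lemma}\label{lem:ripple}
Let $K\in\omega\Z$, $K>0$ and $c_K\ne0$. The one-dimensional problem has
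a corrector of radius $\omega/2$ and of type $(N,\eta)$, where
$N=C/|c_K|$ and $\eta=Ne^{-K^2/2+CK}$.
\end{lemma}

\begin{proof}
Define
$$\chi(\zeta,t)=1+\frac{\zeta}{c_K}\sum_{k\ne K}\frac{c_k}{\zeta+k-K}\,e^{i(k-K)t}.$$
By the Cauchy--Schwarz inequality the series converges absolutely and
$\|\chi\|\le C/|c_K|$. Termwise differentiation, in the sense of
distributions, gives
$$(e_\zeta\chi)'=\frac{i\zeta}{c_K}\,\frac{e_{\zeta-K}}{\lambda_1}.$$
The right side is continuous, so Lemma \ref{lem:usual} applies. It shows
that $A^\sharp\chi=i\zeta c_K^{-1}e^{-(\zeta-K)^2/2}e_{-K}$.
\end{proof}

\begin{lemma}\label{lem:flux}
If $0<\tau'<\min(\tau,1)$ and $\kappa>1/\tau'-1$, then symbols $\nu_j$
with the bounds in Proposition \ref{prop:inadm} exist for all small
$\eta$.
\end{lemma}

\begin{proof}
The Fourier coefficients $c_\xi=\prod_ic_{\xi_i}$ of $1/\lambda$ satisfy
$|c_\xi|\le Ce^{-\tau'|\xi|^2/2}$. Thus $\lambda$ is smooth. As $f$ is
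right-continuous, $\gamma(\theta)-\theta=-\nabla\log\lambda$ holds at
every point. Gaussian integration by parts then gives
$\lambda Lv=-\dv(\lambda Pv)$. Let ${\bf e}_j$ be the standard basis of
$\E$ and put
$$q_K=\sum_{|\xi|\le K}c_\xi e_\xi,\qquad
\nu_j=-{\bf e}_j\sum_{|\xi|\le K}c_\xi\,e^{(\xi+\zeta)\cdot(\xi+\zeta)/2}e_\xi,
\qquad|\zeta|<1.$$
Then $P(e_\zeta\nu_j)=-{\bf e}_jq_Ke_\zeta$, so
$(\lambda L)^\sharp\nu_j=(\partial_j+i\zeta_j)(\lambda q_K)$. Hence
$$\|(\lambda L)^\sharp\nu_j-i\zeta_j\|\le C\|\lambda q_K-1\|_{C^1}
\le e^{-\tau'K^2/2+CK},\qquad\|\nu_j\|\le e^{(1-\tau')K^2/2+CK}.$$
Choose a large $K$ so that the first bound equals $\eta$.
\end{proof}

These lemmas determine the critical dimension.

\begin{theorem}\label{thm:usual}
Let $\epsilon>0$ and let $\tau$ be defined by (\ref{eq:tau}). Consider
$X$ as an estimator of $(f(\theta_1),\ldots,f(\theta_s))$.
\begin{enumerate}
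\item If $s\le2$ or $s\tau<2$, then $X$ is admissible.
\item If $s\ge3$ and $s\tau>2$, then some estimator has strictly smaller
risk than $X$ at every point.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The case $s\le2$ is Proposition \ref{prop:adm}(1). If $s\tau<2$,
let $K\to\infty$ along a sequence that attains (\ref{eq:tau}). The
correctors of Lemma \ref{lem:ripple} have $N\to\infty$ and
$$N^{s-2}\eta^2=N^se^{-K^2+2CK}=e^{(s\tau/2-1+o(1))K^2}\to0.$$
Apply Proposition \ref{prop:adm}(3).

(2) Choose $\tau'$ with $2/s<\tau'<\min(\tau,1)$. Then
$1/\tau'-1<(s-2)/2$, so Lemma \ref{lem:flux} and Proposition
\ref{prop:inadm} apply.
\end{proof}

\noindent{\bf Remark.} For $f(t)=t$ one has $\tau=\infty$, and the
theorem reduces to Stein's.

\section{The Flat Prior}\label{sec:flat}

In this section $\lambda=1$. Call $\gamma$ a {\em trigonometric map} if
it is the sum of an affine map and a trigonometric polynomial whose
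frequencies lie in a lattice $\Gamma$ and span $\E$. Suppose first that
$\gamma$ is real-valued. Up to a constant,
$$\gamma(\theta)=b\cdot\theta+\sum_{k\in\K}\gamma_ke^{ik\cdot\theta},\qquad
\gamma_{-k}=\overline{\gamma_k}\ne0,$$
where $\K=-\K$ is a finite subset of $\Gamma\setminus\{0\}$. Put
$\K_0=\K\cup\{0\}$.

One has $Ah=P(\gamma h)-P\gamma\,Ph$ and $Lv=\gamma Pv-P(vP\gamma)$. Let
$T$ be $A$ or $L$, and let $\chi=\sum_{\xi\in\Gamma}u_\xi(\zeta)e_\xi$ be
a finite sum. The formula for $Pe_z$ shows that the coefficient of $e_n$
in $T^\sharp\chi$ is
\begin{equation}\label{eq:row}
e^{-z\cdot z/2}\sum_{k\in\K_0}t_k(z)\,u_{n+k},\qquad z=n+\zeta,
\end{equation}
where, for $k\in\K$,
\begin{align*}
t_k(z)&=\gamma_{-k}\big(1-e^{-k\cdot(z+k)}\big),&t_0(z)&=ib\cdot z&&\text{if }T=A,\\
t_k(z)&=-\gamma_{-k}e^{-|k|^2/2}\big(1-e^{-k\cdot z}\big),&t_0(z)&=-ib\cdot z&&\text{if }T=L.
\end{align*}
The vanishing of (\ref{eq:row}) will be called {\em equation $n$}. The
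plan is to solve these equations by a formal Fourier series and then to
truncate it.

\subsection{Formal solutions}
Let $S(n)=\max_{k\in\K}k\cdot n$. As $\K$ is symmetric and spans $\E$,
one has $S(n)\ge c|n|$. Let $k(n)$ be the lexicographically largest
$k\in\K$ that attains the maximum. Call $u_{n+k(n)}$ the {\em leading
unknown} of equation $n$.

\begin{lemma}\label{lem:formal}
Let $r$ be small. Impose equation $n$ for all $n\in\Gamma$ if $T=A$, and
for all $n\ne0$ if $T=L$. Assign uniformly bounded holomorphic functions
on $|\zeta|<r$ to the unknowns that lead none of these equations. Then
the system has a unique solution. It is holomorphic, and for each
$\sigma>0$,
$$|u_\xi(\zeta)|\le C_\sigma e^{(1/4+\sigma)|\xi|^2}.$$
The free unknowns include $u_0$ if $T=A$, and all $u_k$ with $k\in\K_0$
if $T=L$.
\end{lemma}

\begin{proof}
Let $d(\xi)$ be the distance from $\xi$ to the convex hull of $\K$. For
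$k\in\K_0$ one has $d(n+k)\le|n|$. Equality holds exactly when $k$ is
the point of the hull nearest to $n+k$, that is, when $k\cdot n=S(n)$.
It follows that $n+k(n)$ determines $n$, so different equations have
different leading unknowns. Since $d$ vanishes on $\K_0$ and $k(0)\ne0$,
the last claim also follows.

Order $\Gamma$ by the value of $d$, and break ties lexicographically.
Each point has finitely many predecessors, and in each equation the
leading unknown comes last. For small $r$, the formulas for $t_k$ show
that $|t_{k(n)}(n+\zeta)|\ge c$ in every imposed equation. The system is
therefore triangular, and it has a unique holomorphic solution.

Put $u_\xi=e^{|\xi|^2/4}\hat u_\xi$ and solve equation $n$ for
$\hat u_{n+k(n)}$. The coefficient of $\hat u_{n+k}$ has modulus at most
$$C\,|t_k(n+\zeta)|\,e^{(k\cdot n-S(n))/2}.$$
For $k\in\K$ this is at most $Ce^{(|k\cdot n|-S(n))/2}\le C$. For $k=0$
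it is at most $C(1+|n|)e^{-S(n)/2}\le C$. Thus
$$|\hat u_{n+k(n)}|\le C\max_{k\ne k(n)}|\hat u_{n+k}|.$$
Each unknown on the right is either free, or it leads an equation $n'$.
In the second case $|n'|=d(n+k)\le|n|$ and $n'-n\in\K_0-\K_0$. Iteration
gives $|\hat u_{n+k(n)}|\le C^{m+1}$, where $m$ is the greatest length
of a path $n,n',n'',\ldots$ obtained in this way. The points of such a
path are distinct, because their leading unknowns decrease. Lemma
\ref{lem:path} gives $m=o(|n|^2)$ as $n\to\infty$, which proves the
bound.
\end{proof}

\begin{lemma}\label{lem:trunc}
As $K\to\infty$, there are numbers $N=e^{(1/4+o(1))K^2}$ and
$\eta=e^{-(1/4+o(1))K^2}$ for which the following symbols exist, with a
fixed radius:
\begin{enumerate}
\item a corrector of type $(N,\eta)$;
\item symbols $\nu_1,\ldots,\nu_s$ with $\|\nu_j\|\le N$ and
$\|L^\sharp\nu_j-i\zeta_j\|\le\eta$.
\end{enumerate}
\end{lemma}

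\begin{proof}
For (1), apply Lemma \ref{lem:formal} with $T=A$ and $u_0=1$, and set
the other free unknowns to zero. Since $A1=0$, uniqueness shows that
$u_\xi(0)=0$ for $\xi\ne0$.

For (2), write ${\bf e}_j=\sum_{k\in\K}\alpha_kk$. Apply Lemma
\ref{lem:formal} with $T=L$ and
$$u_k=i\alpha_k\,e^{\zeta\cdot\zeta/2}\,\frac{k\cdot\zeta}{t_k(\zeta)}\qquad(k\in\K),$$
and set the other free unknowns to zero. These functions are holomorphic
near $\zeta=0$, and they make (\ref{eq:row}) equal to $i\zeta_j$ at
$n=0$.

In both cases take the symbol $\sum_{|\xi|\le K}u_\xi e_\xi$. Its norm
is at most $e^{(1/4+o(1))K^2}$. The coefficients (\ref{eq:row}) keep
their values, except for $O(K^s)$ indices $n$ with $|n|=K+O(1)$. Each of
these coefficients is at most $e^{-K^2/2+CK}e^{(1/4+o(1))K^2}$.
\end{proof}

\subsection{One variable}
In dimension four the terms of order $K^2$ in $\log(N^{s-2}\eta^2)$
cancel, and a finer estimate is needed.

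\begin{lemma}\label{lem:fine}
Let $s=1$, $\Gamma=\omega\Z$ and $\sigma>0$. For large $K\in\omega\Z$
there are correctors of a fixed radius and of type $(N,\eta)$, where
$$N=Ce^{K^2/4+\sigma K},\qquad\eta=Ce^{-(K+\omega)^2/4+\sigma K}.$$
\end{lemma}

\begin{proof}
Use the formal solution from Lemma \ref{lem:trunc}(1). Let $p=\max\K$,
and now put $u_\xi=e^{(|\xi|-p)^2/4}\hat u_\xi$. For large $n>0$,
equation $n$ reads
\begin{equation}\label{eq:fine}
\hat u_{n+p}=-\sum_{k\ne p}\frac{t_k(n+\zeta)}{t_p(n+\zeta)}\,
e^{((n+k-p)^2-n^2)/4}\,\hat u_{n+k}.
\end{equation}
For $k=-p$ the exponential factor is $e^{-np+p^2}$, while
$t_{-p}(n+\zeta)=\gamma_p(1-e^{np-p^2+p\zeta})$. Since
$|\gamma_p|=|\gamma_{-p}|$, the modulus of this coefficient tends to
$|e^{p\zeta}|\le e^{pr}$, uniformly in $\zeta$. The other coefficients
are $O(ne^{-(p-|k|)n/2})$, and they tend to zero. So, for large $n$, the
moduli of the coefficients add up to at most $e^{2pr}$. The same holds
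as $n\to-\infty$. Hence $|\hat u_\xi|\le Ce^{2pr|\xi|/\omega}$.

Choose $r$ so that $2pr/\omega+r\le\sigma$, and let
$\chi=\sum_{|\xi|\le K+p}u_\xi e_\xi$. Then $\|\chi\|\le N$. The
coefficient (\ref{eq:row}) vanishes unless $K+\omega\le|n|\le K+2p$. For
such $n$, the bounds on the coefficients of (\ref{eq:fine}) give
$$|t_k(z)u_{n+k}|\le Ce^{n^2/4+2pr|n|/\omega},$$
while $|e^{-z^2/2}|\le Ce^{-n^2/2+r|n|}$. Therefore
$\|A^\sharp\chi\|\le\eta$.
\end{proof}

\begin{theorem}\label{thm:five}
Let $\epsilon>0$, let $\gamma:\E\to\Lambda$ be a trigonometric map, and
let $\gb$ be the Bayes estimator of the flat prior.
\begin{enumerate}
\item If $s\ge5$, then some estimator has strictly smaller risk than
$\gb$ at every point.
\item If $s\le3$ and $\Lambda=\R$, then $\gb$ is admissible.
\item Let $\gamma(\theta)=\sum_if_i(\theta_i)y_i$, where
$0\ne y_i\in\Lambda$ and the $f_i'$ are non-constant real trigonometric
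polynomials with a common period. Then $\gb$ is admissible if and only
if $s\le4$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For almost every unit vector $y\in\Lambda$, the function
$\langle y,\gamma\rangle$ has the same frequencies as $\gamma$. Its
Bayes estimator is $\langle y,\gb\rangle$, and it suffices to improve
this component. By Lemma \ref{lem:trunc}(2), Proposition
\ref{prop:inadm} applies with $\kappa=5/4$.

(2) The correctors of Lemma \ref{lem:trunc}(1) have
$N^{s-2}\eta^2\to0$. Apply Proposition \ref{prop:adm}(2).

(3) The case $s\ge5$ is (1). Let $s\le4$, and apply Lemma \ref{lem:fine}
to each $f_i$ with $\sigma=\omega/8$. The same $N$ and $\eta$ serve for
all $i$, and $N\eta\le Ce^{-\omega K/4}$. Hence
$N^{s-2}\eta^2\le(N\eta)^2\to0$, and Proposition \ref{prop:adm}(3)
applies.
\end{proof}

\noindent{\bf Remarks.} 1/ The estimator
$e^{-\epsilon^2/2}(\sin X_1,\ldots,\sin X_s)$ of
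$(\sin\theta_1,\ldots,\sin\theta_s)$ is admissible if and only if
$s\le4$. 2/ The same is true of $e^{-\epsilon^2/2}\sum_i\sin X_i$ as an
estimator of $\sum_i\sin\theta_i$. Stein's phenomenon thus occurs for a
single bounded real parameter.

\section{Generic Maps}\label{sec:generic}

Now $\gamma$ is any map as in the introduction, and $\lambda$ is any
tempered prior. Fix $\ell>0$ and define
\begin{equation}\label{eq:rho}
\rho_n(\gamma)=\inf\int_Q|\langle F,\gamma\rangle-G|\,\d\theta,\qquad
\beta(\gamma)=\liminf_{n\to\infty}\frac{\log(1/\rho_n(\gamma))}{n\log n}.
\end{equation}
The infimum is over all translates $Q$ of $[0,\ell]^s$ and all
polynomials $F:\E\to\Lambda$, $G:\E\to\R$ of degree at most $n$ with
$\max_Q|F|=1$. The numbers $\rho_n$ are bounded, so
$\beta\in[0,\infty]$. They do not change if a constant is added to
$\gamma$.

The following consequence of the Bernstein and Markov inequalities is
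used repeatedly. On polynomials of degree at most $n$, where $n\ge1$,
the $L^1$ and $C^M$ norms on fixed real boxes and the supremum norms on
fixed polydiscs are all equivalent, up to factors $C^n$.

Suppose that $v$ satisfies (\ref{eq:dom}), and put $\mu=Lv\ge0$ and
$\mu_Q=\int_Q\mu$. For a multi-index $\alpha$ let
$$\mu_\alpha(\theta)=\Ex_\theta\big[Z^\alpha\langle v(X),\gamma(\theta)-\gb(X)\rangle\big].$$

\begin{lemma}\label{lem:local}
Fix $M$. If $n\ge1$, $\rho_n>0$ and $|\alpha|\le M$, then
$$\sup_Q|\mu_\alpha|\le C^n\rho_n^{-1}\left(\mu_Q+n^{-n/2}\mu_Q^{1/2}\right),$$
where $C$ does not depend on $n$ or $Q$.
\end{lemma}

\begin{proof}
By (\ref{eq:dom}) there is a point $\theta_0\in Q$ with
$P|v|^2(\theta_0)\le C\mu_Q$. Let $y_0=\gamma(\theta_0)$, $F=Pv$ and
$G=P\langle v,\gb-y_0\rangle$. Both $F$ and $G$ are entire, and
$$\mu=\langle F,\gamma-y_0\rangle-G.$$
A $j$-th derivative in a unit direction inserts a Hermite polynomial
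$H_j$ of one coordinate of $Z$ into the gaussian integral. Since
$\Ex[(1+|Z|^2)H_j^2]\le C(j+1)!$, the Cauchy--Schwarz inequality and
(\ref{eq:kernel}) bound these derivatives of $F$ and $G$ at $\theta_0$
by $C\sqrt{(j+1)!\,\mu_Q}$. So the terms of degree $j\ge1$ in the Taylor
series at $\theta_0$ have $C^M(Q)$ norm at most
$C^jj^{-j/2}\mu_Q^{1/2}$. The Taylor polynomials $F_n,G_n$ of degree $n$
therefore satisfy
$$\|F-F_n\|_{C^M(Q)}+\|G-G_n\|_{C^M(Q)}\le C^nn^{-n/2}\mu_Q^{1/2}.$$
As $\mu\ge0$, this gives
$$\int_Q|\langle F_n,\gamma-y_0\rangle-G_n|\le t:=\mu_Q+C^nn^{-n/2}\mu_Q^{1/2}.$$
By (\ref{eq:rho}), $\max_Q|F_n|\le t/\rho_n$, and then
$\int_Q|G_n|\le Ct/\rho_n$. Hence $F_n$ and $G_n$, and with them $F$ and
$G$, have $C^M(Q)$ norms at most $C^nt/\rho_n$. Finally, expand
$Z^\alpha$ in Hermite polynomials. This writes $\mu_\alpha$ as a fixed
linear combination of the functions
$\langle\partial^{\alpha'}F,\gamma-y_0\rangle-\partial^{\alpha'}G$ with
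$|\alpha'|\le M$.
\end{proof}

\begin{proposition}\label{prop:beta}
If $\lambda$ is tempered of order $D$ and $D\beta(\gamma)<1$, then $\gb$
is admissible.
\end{proposition}

\begin{proof}
Let $v$ satisfy (\ref{eq:dom}) and fix $M>D$. Put
$$I=\int w_R\,\mu\,\lambda\,\d\theta<\infty,\qquad
W=\int w_R\,\lambda\,\d\theta\le CR^D.$$
By (\ref{eq:dual}), $\int L(w_Rv)\,\lambda\,\d\theta=0$. Expansion of
$w_R(\theta+Z)$ about $\theta$, with (\ref{eq:w}) and (\ref{eq:dom}),
gives
$$L(w_Rv)=w_R\mu+\sum_{1\le|\alpha|<M}\frac{\partial^\alpha w_R}{\alpha!}\,\mu_\alpha
+O\big(R^{-M}w_R\,\mu^{1/2}\big).$$
Tile $\E$ by cubes $Q$. On each of them $w_R\lambda$ is constant up to a
bounded factor. Integrate the last equation against $\lambda$, and use
Lemma \ref{lem:local} and the Cauchy--Schwarz inequality. For some
$C_1>1$ this yields
$$I\le\frac{C_1^n}{R\rho_n}\left(I+n^{-n/2}\sqrt{IW}\right)+CR^{-M}\sqrt{IW}.$$
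Take $R=2C_1^n/\rho_n$, which tends to infinity with $n$. Then
$$I\le C\left(n^{-n}+R^{-2M}\right)R^D.$$
Along a sequence that attains $\beta$, one has
$R^D=n^{(D\beta+o(1))n}$, so $I\to0$. Since $w_R\ge w_1$, it follows
that $\mu=0$ almost everywhere. By (\ref{eq:dom}), $v=0$ almost
everywhere.
\end{proof}

Let ${\mathcal C}$ be the set of smooth maps $\E\to\Lambda$ whose
derivatives of each positive order are bounded. Give it the topology of
uniform convergence of the map and of each derivative. This space is
completely metrizable.

\begin{lemma}\label{lem:baire}
The maps with $\beta(\gamma)=0$ contain a dense $G_\delta$ subset of
${\mathcal C}$.
\end{lemma}

\begin{proof}
Each $\rho_n$ is Lipschitz for the supremum norm. So the set
$${\mathcal O}_m=\big\{\gamma:\rho_n(\gamma)>e^{-n\sqrt{\log n}}\text{ for some }n\ge m\big\}$$
is open, and $\beta=0$ on $\bigcap_m{\mathcal O}_m$. By Baire's theorem
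it suffices to show that ${\mathcal O}_m$ is dense.

Fix $\gamma\in{\mathcal C}$, an integer $p\ge0$ and an orthonormal basis
$y_j$ of $\Lambda$. For $K\ge1$ let
$$y(\theta)=\sum_j\cos(jK\theta_1)\,y_j,\qquad\hat\gamma=\gamma+K^{-p-1}y.$$
Then $\|\hat\gamma-\gamma\|_{C^p}\le C/K$. Let $Q,F,G$ be as in
(\ref{eq:rho}), and suppose that
$t=\int_Q|\langle F,\hat\gamma\rangle-G|\le1$. After subtracting a
constant from $\gamma$ and changing $G$ accordingly, one has
$|\gamma|\le C$ on $Q$ and $\int_Q|G|\le C$.

Let $\phi\ge0$ be a translate of a fixed smooth function, supported in
$Q$ and equal to $1$ on the concentric cube of half the size. Integrate
$\langle F,\hat\gamma\rangle-G$ against $\phi\langle F,y\rangle$:
$$Ct\ge K^{-p-1}\int\phi\,\langle F,y\rangle^2
-\Big|\int\phi\,\langle F,y\rangle\,(\langle F,\gamma\rangle-G)\Big|.$$
One integration by parts in $\theta_1$ shows that the first integral is
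$\frac12\int\phi|F|^2+O(C^n/K)$. After $p+2$ integrations by parts, the
second is $O(C^nK^{-p-2})$. Thus
$$Ct\ge K^{-p-1}\left(C_0^{-n}-C_0^n/K\right),$$
where $C_0>1$ does not depend on $n,K,Q,F,G$. The choice $K=2C_0^{2n}$
gives $\rho_n(\hat\gamma)\ge C^{-n}$. For large $n$, the map
$\hat\gamma$ lies in ${\mathcal O}_m$ and is as close to $\gamma$ in
$C^p$ as one wishes.
\end{proof}

A dilation changes $\ell$ but does not change $\beta$. Proposition
\ref{prop:beta} and Lemma \ref{lem:baire} therefore prove the following.

\begin{theorem}\label{thm:generic}
Let $s\ge1$ be arbitrary.
\begin{enumerate}
\item If, for some $\epsilon>0$, a tempered prior of order $D$ has an
inadmissible Bayes estimator, then $\beta(\gamma)\ge1/D$ for every
$\ell$.
\item There is a dense $G_\delta$ set of maps $\gamma\in{\mathcal C}$
for which the Bayes estimator of every tempered prior is admissible, for
every $\epsilon>0$.
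\end{enumerate}
\end{theorem}

\section{Applications}\label{sec:apps}

\subsection{Maps close to the identity}

\begin{corollary}\label{cor:round}
Let $f$ be as in section \ref{sec:usual}. Suppose that $f$ does not
extend to a meromorphic function on $\C$, or that it is entire and is
not the identity. Then $X$ is an admissible estimator of $\gamma_f$ for
all $s$ and $\epsilon$. This applies to the rounding function
$f(t)=a\lfloor t/a+\frac12\rfloor$ and to $f(t)=t+a\sin t$, for every
$a>0$.
\end{corollary}

\begin{proof}
If $\tau>0$, then $q=1/\lambda_1$ is entire of order at most two, and
$f(t)=t+\epsilon^2q'/q$ is meromorphic. If $f$ is entire, then $q$ has
no zeros. By Hadamard's theorem $q'/q$ is then a polynomial. It is
periodic with mean zero, so it vanishes. Thus $\tau=0$ under either
hypothesis, and Theorem \ref{thm:usual} applies.
\end{proof}

\begin{corollary}
Let $\epsilon>0$ and let $s_0\ge3$ be an integer. There are analytic
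diffeomorphisms $f$ of $\R$, arbitrarily close to the identity in
${\mathcal C}$, such that $X$ is an admissible estimator of $\gamma_f$
if and only if $s<s_0$.
\end{corollary}

\begin{proof}
Let $\tau=2/(s_0-\frac12)$ and
$q(t)=\sum_{k\in\omega\Z}e^{-\tau\epsilon^2k^2/2}e^{ikt}$. This function
is positive, by Poisson's summation formula. Apply Theorem
\ref{thm:usual} to $f(t)=t+\epsilon^2q'/q$. As $\omega\to\infty$, $f$
tends to the identity in ${\mathcal C}$.
\end{proof}

\subsection{Maps with two branches}
The condition $\beta=0$ can be checked for explicit maps. The idea, that
very fast rational approximation forces a function to be single-valued,
is due to Gonchar \cite{Gonchar}.

\begin{proposition}\label{prop:branch}
Let $f$ be the sum of a linear function and a bounded periodic Borel
function. Suppose that $f$ is analytic on intervals $J_0$ and $J_1$,
possibly equal. Suppose also that $f|J_0$ and $f|J_1$ can be continued
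along paths in $\C$ to two different germs $f_0,f_1$ at one point. Then
$\beta(\gamma_f)=0$ for large $\ell$. Hence every tempered prior gives
an admissible estimator of $\gamma_f$, for all $s$ and $\epsilon$.
\end{proposition}

\begin{proof}
One may take the intervals to be bounded. If $\ell$ is large, a
translation by periods allows one to assume that $Q$ contains
$(J_0\cup J_1)^s$. Let $F,G$ be as in (\ref{eq:rho}), put
$\Phi=\langle F,\gamma_f\rangle-G$, and suppose that
$t=\int_Q|\Phi|\le1$. Then $F$ and $G$ are bounded by $C^n$ on each
fixed compact subset of $\C^s$.

Fix $i$. Continue $\Phi$ in the variable $\theta_i$ from $J_0$ and from
$J_1$ along the two paths, keeping the other variables near a point of
$J_0$. Both continuations are bounded by $C^n$. Cauchy's inequality
turns the $L^1$ bound into a supremum bound on smaller real boxes, and
the two-constants theorem carries this bound along the paths. So both
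continuations are at most $C^nt^\vartheta$ on a fixed final polydisc,
for some fixed $\vartheta>0$.

Their difference is $F_i\cdot(f_0-f_1)(\theta_i)$. On a smaller polydisc
$|f_0-f_1|\ge c$, and therefore $\max_Q|F_i|\le C^nt^\vartheta$. This
holds for each $i$, so $t\ge C^{-n}$.
\end{proof}

Examples are the rounding function, $|\sin t|$, and
$t+a\log(2+\cos t)$ with $a\ne0$.

\subsection{Comparison with the sub-laplacian}
Let the prior be flat. Call $\gb$ {\em second-order inadmissible} if the
bracket in (\ref{eq:second}) can be made non-positive without vanishing
identically.

\begin{corollary}
Let $f(t)=t+a\sin t$ with $0<a\le\frac12$.
\begin{enumerate}
\item For the diffeomorphism $\gamma_f$ and $s=3,4$, the estimator $\gb$
is second-order inadmissible, but it is admissible for every
$\epsilon>0$. For $t+a\log(2+\cos t)$ in place of $f$, this holds for
all $s\ge3$.
\item For the submersion $\gamma=\sum_if(\theta_i)$ and $s\ge5$, the
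estimator $\gb$ is second-order admissible, but it is inadmissible for
every $\epsilon>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The statements for fixed $\epsilon$ are Theorem \ref{thm:five}(3) and
Proposition \ref{prop:branch}.

(1) Define $v$ by $\d\gamma'\,v=-\delta\,\theta/(1+|\theta|^2)$. The
inverse of $\d\gamma$ has operator norm at most $2$. So the bracket in
(\ref{eq:second}) is at most
$(4\delta^2-2(s-2)\delta)/(1+|\theta|^2)$, which is negative for small
$\delta>0$.

(2) Let $J=\prod_if'(\theta_i)$. This function lies between two positive
constants, and $\nabla\gamma/J$ is divergence-free. If the bracket is
non-positive, then $u=Jv$ satisfies $\dot u\le-u^2/(2J)\le-cu^2$ along
the flow of $\nabla\gamma$. The flow is complete, and a solution of this
inequality that is defined for all real times must vanish. Hence $v=0$.
\end{proof}

\noindent{\bf Remark.} The second-order criterion is thus neither
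necessary nor sufficient for admissibility. This is so even for analytic
maps that are arbitrarily close to linear ones, and for arbitrarily
small noise.

\begin{thebibliography}{99}

\bibitem{BLP} A. Bensoussan, J.-L. Lions and G. Papanicolaou,
{\em Asymptotic Analysis for Periodic Structures}, North-Holland, 1978.

\bibitem{Blyth} C. R. Blyth, On minimax statistical decision procedures
and their admissibility, {\em Ann. Math. Statist.} 22 (1951), 22--42.

\bibitem{Brown66} L. D. Brown, On the admissibility of invariant
estimators of one or more location parameters, {\em Ann. Math. Statist.}
37 (1966), 1087--1136.

\bibitem{Brown71} L. D. Brown, Admissible estimators, recurrent
diffusions, and insoluble boundary value problems, {\em Ann. Math.
Statist.} 42 (1971), 855--903.

\bibitem{Brown79} L. D. Brown, A heuristic method for determining
admissibility of estimators---with applications, {\em Ann. Statist.} 7
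(1979), 960--994.

\bibitem{Brown80} L. D. Brown, Examples of Berger's phenomenon in the
estimation of independent normal means, {\em Ann. Statist.} 8 (1980),
572--585.

\bibitem{BL} L. T. Butler and B. Levit, A Bayesian approach to the
estimation of maps between riemannian manifolds, arXiv:0705.2540.

\bibitem{Eaton} M. L. Eaton, A statistical diptych: admissible
inferences---recurrence of symmetric Markov chains, {\em Ann. Statist.}
20 (1992), 1147--1179.

\bibitem{Gonchar} A. A. Gonchar, A local condition of single-valuedness
of analytic functions, {\em Math. USSR-Sb.} 18 (1972), 151--167.

\bibitem{Gutmann} S. Gutmann, Stein's paradox is impossible in problems
with finite sample space, {\em Ann. Statist.} 10 (1982), 1017--1020.

\bibitem{Hartigan} J. A. Hartigan, Asymptotic admissibility of priors
and elliptic differential equations, arXiv:1003.1170.

\bibitem{Levit} B. Ya. Levit, Second-order asymptotic optimality and
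positive solutions of Schr\"odinger's equation, {\em Theory Probab.
Appl.} 30 (1986), 333--363.

\bibitem{Stein} C. Stein, Inadmissibility of the usual estimator for the
mean of a multivariate normal distribution, {\em Proc. Third Berkeley
Symp. Math. Statist. Probab.}, vol.~1, Univ. of California Press, 1956,
197--206.

\end{thebibliography}
\end{document}
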